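\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\nnz}{\mathrm{nnz}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Sc}{sc}

\begin{document}

\title[Tensor ID in input sparsity time]{Interpolative Decomposition of Separated Representations in Input Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tensor Interpolative Decomposition (tensor ID) approximates a sum of $r$ rank-one tensors in dimension $d$ by a combination of $k$ of its terms. We compute it in $\mathcal{O}(\nnz)+r\poly(k,\log(r/\eta))$ operations, where $\nnz$ is the size of the input and $\eta$ is a prescribed relative accuracy floor. Neither the polynomial nor the error bound depends on $d$. Above the floor, and for $k\ll r$, the error bound is nearly the best possible. Earlier methods with guarantees have a cost at least quadratic in $d$, or spend order $k$ operations on every input number.

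We also use Clifford algebras to construct a linear random projection that is drawn independently of the data and yields the same accuracy at a cost linear in $d$.
\end{abstract}

\maketitle

\section{Introduction}

A separated representation stores a discretized function of $d$ variables as a Canonical Tensor Decomposition (CTD),
\begin{equation}\label{eq:ctd}
\cU=\sum_{l=1}^{r}\sigma_l\,\cU^{(l)},\qquad \cU^{(l)}=\bigotimes_{j=1}^{d}u_j^{(l)},
\end{equation}
with unit vectors $u_j^{(l)}\in\R^{M_j}$ and $s$-values $\sigma_l>0$. Its size is only linear in $d$, but arithmetic on CTDs inflates the number of terms. Biagioni, Beylkin and Beylkin \cite{BBB} proposed to reduce this number by keeping $k$ of the terms and changing their coefficients. They called the result a tensor ID.

They gave two algorithms. The first has a proved error bound, but it uses all $r^2$ inner products between the terms. The second projects the terms onto about $k$ random rank-one tensors, and its justification was left open. The guarantees since obtained for random projections lose the linear dependence on $d$ that motivates \eqref{eq:ctd}.

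We show that this loss can be avoided. In our main result, the dimension enters only through the cost of reading the input.

\subsection{Definitions and notation}

Let $U$ be the matrix whose $l$th column is the vectorized term $\sigma_l\cU^{(l)}$. It is never formed. We write $G=U^*U$ for its Gram matrix, $\tau_1\ge\tau_2\ge\cdots$ for its singular values, and
\[
T_k(U)=\sum_{i>k}\tau_i^2 .
\]
The matrix $U_I$ consists of the columns with indices in $I$. A norm without a subscript is the Euclidean (Frobenius) norm of a vector or tensor. For a random number $Z$ we put $\|Z\|_{L^2}=(\E Z^2)^{1/2}$.

The total number of nonzero entries in the vectors $u_j^{(l)}$ is denoted by $\nnz$. Thus $dr\le\nnz\le dMr$, where $M=\max_jM_j$. Vectors are given as sorted lists of their nonzero entries. Coordinates used by no term are omitted, so that $\sum_jM_j\le\nnz$.

We work in exact real arithmetic. A random draw or an elementary function counts as one operation, and the SVD of an $\ell\times r$ matrix counts as $\mathcal{O}(r\ell^2)$ operations.

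\subsection{Error bounds for the tensor ID}

A matrix ID of $U$ consists of a skeleton $\cL=\{l_1,\dots,l_k\}$ and a $k\times r$ matrix $P$ whose columns indexed by $\cL$ form the identity. It approximates $U$ by $U_{\cL}P$. The associated tensor ID is
\begin{equation}\label{eq:tid}
\cU_k=\sum_{m=1}^{k}\Big(\sum_{l=1}^{r}P_{ml}\Big)\sigma_{l_m}\cU^{(l_m)},
\qquad\text{so that}\qquad \cU-\cU_k=(U-U_{\cL}P)\mathbf{1}.
\end{equation}
Theorems 3.1, 3.3 and 3.5 of \cite{BBB} obtain from $G$ an ID such that
\begin{equation}\label{eq:old}
\|U-U_{\cL}P\|_2\le C(r,k)\,\tau_{k+1},\qquad
\|\cU-\cU_k\|\le r\,C(r,k)\,\tau_{k+1},
\end{equation}
where
\[
C(r,k)^2=\sqrt{4k(r-k)+1}\,\big(1+\sqrt{rk(r-k)}\big)\ge 2k(r-k)\sqrt r .
\]
Forming $G$ takes $\mathcal{O}(dMr^2)$ operations.

Our bounds have the form
\begin{equation}\label{eq:new}
\begin{gathered}
\E\|U-U_{\cL}P\|_F^2\le (k+1)\,\Theta,\qquad
\E\|\cU-\cU_k\|^2\le r\,\Theta,\\
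\Theta=(1+\epsilon)\big(T_k(U)+\eta^2\|U\|_F^2\big).
\end{gathered}
\end{equation}
The floor $\eta$ affects the cost only through $\log(1/\eta)$. Since $T_k(U)\le(r-k)\tau_{k+1}^2$, above the floor these estimates improve the two in \eqref{eq:old} by factors of order at least $r^{1/4}$ and $k^{1/2}r^{3/4}$. The factor $k+1$ is optimal, and the factor $r$ is nearly so for $k\ll r$ (Section~\ref{sec:ex}).

\subsection{Contributions and earlier work}

The factors $k+1$ and $r$ in \eqref{eq:new} come from volume sampling, which applies once a good approximation of the row space of $U$ is available \cite{EZ,DRVW,CK}; see also \cite{Os}. We do not claim these factors as new. Our contribution is the cost at which they are attained for CTDs.
\begin{itemize}
\item Theorem~\ref{thm:main} attains \eqref{eq:new} in $\mathcal{O}(\nnz)+r\poly(k,\log(r/\eta))$ operations, for fixed $\epsilon$ and failure probability.
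\item Theorem~\ref{thm:obl} attains \eqref{eq:new} with an \emph{oblivious} linear projection, meaning one drawn without looking at the CTD, as in \cite{BBB}. The part of its cost that depends on $d$ is $\mathcal{O}(dM^2r)$.
\item Theorem~\ref{thm:det} is a simpler result for moderate $d$. It finds the row space deterministically, with $\eta=0$. When $M\ge k^2$, its cost is that of the randomized algorithm of \cite{BBB}.
\end{itemize}

Malik and Becker \cite{MB} proved the first guarantee for a randomized tensor ID. Their projection has order $3^dk^2$ rows. The general estimates for rank-one random tensors in \cite{CEMT1,BM} are also exponential in $d$. The recursive projection of Ahle et al.\ \cite{Ahle} costs $\nnz+d^2rk^2$, up to logarithms. The sampling method of Woodruff and Zandieh \cite{WZ} likewise has an additive term $r\poly(d,k,\log r)$.

The recent analyses of tensor train projections \cite{CDF,CEMT2} take the bond dimension $\chi$ proportional to $d$. This is necessary for the Gaussian tensor trains of \cite{CEMT2} even on a single unit rank-one tensor, whose squared projection has variance $3(1+2/\chi)^{d-1}-1$.

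Methods that sample columns of $G$ \cite{MM,CETW} are linear in $d$. However, they compute at least $k$ inner products for each term, and they are not oblivious. To our knowledge, the costs in Theorems~\ref{thm:main} and~\ref{thm:obl} were not previously known even for $M=2$.

We borrow several ideas. Grouping points and expanding about a center in each group is the principle of the fast Gauss transform \cite{GS}. We find the groups by successive sampling \cite{MP}, using distances estimated from random Fourier features \cite{RR}. The hashing of directions is a form of color coding \cite{AYZ}. The representation of unit vectors by Clifford unitaries was used by Tsirelson \cite{Ts}, and Clifford algebras were used to reduce the variance of estimators of the permanent in \cite{CRS}. Further sources are indicated where they are needed.

Section~\ref{sec:pre} collects known tools. Sections~\ref{sec:main}, \ref{sec:obl} and~\ref{sec:det} prove the three theorems. Section~\ref{sec:ex} discusses sharpness and limitations.

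\section{Preliminaries}\label{sec:pre}

The three lemmas below are versions of known results. We prove them in the form we need.

\subsection{Matrix ID from an approximate row space}

Let $V$ be an $r\times k$ matrix with orthonormal columns, and let $V(\cL)$ be the submatrix formed by its rows in $\cL$. Draw a $k$-element set $\cL$ and define $P$ by
\begin{equation}\label{eq:vs}
\Pr\{\cL\}=(\det V(\cL))^2,\qquad P=(V(\cL)^*)^{-1}V^*.
\end{equation}
This takes $\mathcal{O}(rk^2)$ operations \cite{CK}.

\begin{lem}[cf.\ \cite{EZ,CK}]\label{lem:vs}
If $\|U-UVV^*\|_F^2\le\Theta$, then
\[
\E\|U-U_{\cL}P\|_F^2\le(k+1)\Theta,\qquad \E\|\cU-\cU_k\|^2\le r\Theta,\qquad \E\|P\|_F^2\le k(r-k+1).
\]
\end{lem}

\begin{proof}
Let $J$ be the selection matrix with $UJ=U_{\cL}$. Since $V^*JP=V^*$,
\[
U-U_{\cL}P=(U-UVV^*)(I-JP).
\]
Let $a\in\R^r$ be a unit vector orthogonal to the columns of $V$. Put $W=[V\ a]$, and put $z=W^*x$ for a fixed $x\in\R^r$. By the Schur complement formula,
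\[
\det V(\cL)\cdot a^*(I-JP)x=\det\begin{bmatrix}W(\cL)\\ z^*\end{bmatrix}.
\]
By the Cauchy--Binet formula, the squares of the right side, summed over all $\cL$, give $\det(W^*W+zz^*)-\det(W^*W)=\|z\|^2$. Hence
\[
\E\,|a^*(I-JP)x|^2\le\|W^*x\|^2 .
\]
The right side is at most $r$ for $x=\mathbf 1$, and its sum over the coordinate vectors $x$ is $k+1$. Applying this to each row of $U-UVV^*$ proves the first two bounds.

For the third, apply the first bound to the $r\times r$ identity in place of $U$, and use $\|I-JP\|_F^2=\|P\|_F^2+r-2k$.
\end{proof}

\subsection{Approximating the row space from a sketch}

Let $\kappa,\mu>0$. We call a random matrix $Y$ a \emph{$(\kappa,\mu)$-sketch} of $U$ if
\begin{equation}\label{eq:sketch}
\big\|\,\|Yx\|^2-\|Ux\|^2\big\|_{L^2}\le\kappa\big(\|Ux\|^2+\mu\|x\|^2\big)\qquad\text{for every }x\in\R^r .
\end{equation}

\begin{lem}[cf.\ \cite{CEMMP}]\label{lem:pcp}
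Let $k<r$, $0<\epsilon,\delta\le1$ and $\kappa\le\epsilon\sqrt\delta/(12k)$. Let $V$ consist of $k$ leading right singular vectors of a $(\kappa,\mu)$-sketch of $U$. With probability at least $1-\delta/2$,
\[
\|U-UVV^*\|_F^2\le(1+\epsilon)\big(T_k(U)+r\mu\big).
\]
\end{lem}

\begin{proof}
Work in a basis in which $\Lambda=G+\mu I$ is diagonal, with entries $\lambda_1\ge\lambda_2\ge\cdots$. Put $E=Y^*Y-G$. Applying \eqref{eq:sketch} to $e_i$ and to $\lambda_i^{-1/2}e_i\pm\lambda_j^{-1/2}e_j$ gives
\begin{equation}\label{eq:entries}
\|E_{ij}\|_{L^2}\le\kappa\sqrt{\lambda_i\lambda_j}.
\end{equation}
Let $\Pi=VV^*$, and let $\Pi_*$ project onto the first $k$ coordinates. Put $F=I-\Pi$, $c=\tr\Lambda F$ and $c_*=\sum_{i>k}\lambda_i$. Since $\Pi$ maximizes $\tr Y^*Y\Pi$ among orthogonal projectors of rank $k$,
\[
0\le c-c_*=\tr G(\Pi_*-\Pi)\le\tr E(\Pi-\Pi_*).
\]

Split all matrices into blocks after the $k$th index. The blocks of $\Pi-\Pi_*$ are $-F_{11}$, $-F_{12}$, $-F_{21}$ and $\Pi_{22}$. From $F^2=F$ we get $F_{12}F_{21}\preceq F_{11}$, and so
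\[
\|\Lambda_{11}^{1/2}F_{12}\|_F^2\le\tr\Lambda_{11}F_{11}\le c.
\]
Also $\|\Pi_{22}\|_F\le\sqrt k$. Estimating each block and using $c_*\le c$, we obtain $c-c_*\le\alpha c$, where
\[
\alpha=\|\Lambda_{11}^{-1/2}E_{11}\Lambda_{11}^{-1/2}\|_F
+\frac{2\|\Lambda_{11}^{-1/2}E_{12}\|_F}{\sqrt{c_*}}
+\frac{\sqrt k\,\|E_{22}\|_F}{c_*}.
\]
By \eqref{eq:entries}, $\|\alpha\|_{L^2}\le\kappa(k+3\sqrt k)\le4k\kappa$. Markov's inequality shows that $\alpha\le\epsilon/2$ with probability at least $1-\delta/2$. In that case $\|U-UVV^*\|_F^2\le c\le(1+\epsilon)c_*$, and $c_*\le T_k(U)+r\mu$.
\end{proof}

\subsection{Projection of tensors with few directions}

A CountSketch \cite{CCF} with $N$ rows sends each coordinate vector $e_a$ to $s_ae_{h(a)}$. The signs $s_a$ and the indices $h(a)\in\{1,\dots,N\}$ are independent and uniform.

Suppose it acts on one direction of a tensor $X=\sum_ae_a\otimes X_a$ and produces $X'$. Then $\|X'\|^2-\|X\|^2$ is the sum of $2s_as_{a'}\langle X_a,X_{a'}\rangle$ over the pairs $a<a'$ with $h(a)=h(a')$. Hence
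\begin{equation}\label{eq:cs}
\E\|X'\|^2=\|X\|^2,\qquad \operatorname{Var}\|X'\|^2\le\frac2N\|X\|^4 .
\end{equation}

\begin{lem}[cf.\ \cite{Ahle}]\label{lem:few}
Let $0<\kappa\le1$ and $N=\lceil32B/\kappa^2\rceil$. There is a random linear map $S:\bigotimes_{b=1}^B\R^{n_b}\to\R^N$ such that
\[
\big\|\,\|SX\|^2-\|X\|^2\big\|_{L^2}\le\frac\kappa2\|X\|^2\qquad\text{for every }X.
\]
It is drawn in $\mathcal{O}(\sum_bn_b+BN^2)$ operations. Applying it to $\bigotimes_bz_b$ takes $\mathcal{O}(BN^2)$ operations, plus $\mathcal{O}(1)$ for each nonzero entry of the vectors $z_b$.
\end{lem}

\begin{proof}
Apply a CountSketch to each direction. Then merge the directions one at a time, by CountSketches from $\R^N\otimes\R^N$ to $\R^N$. These $2B-1$ maps are independent. By \eqref{eq:cs}, $\|SX\|^2$ has mean $\|X\|^2$ and variance at most
\[
\big((1+2/N)^{2B}-1\big)\|X\|^4\le\kappa^2\|X\|^4/4.
\]
Every step preserves rank one, which gives the cost.
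\end{proof}

\section{Tensor ID in input sparsity time}\label{sec:main}

\subsection{The algorithm and its error}

\begin{thm}\label{thm:main}
Let $\cU$ be a CTD \eqref{eq:ctd} in any dimension $d$. Let $1\le k<r$ and $0<\epsilon,\delta,\eta\le1$. Algorithm~\ref{alg:main} takes
\[
\mathcal{O}(\nnz)+r\poly\big(k,\,1/\epsilon,\,1/\delta,\,\log(r/\eta)\big)
\]
operations, with an absolute implied constant and a fixed polynomial. With probability at least $1-\delta$, Steps 1--4 produce a matrix $V$ such that
\[
\|U-UVV^*\|_F^2\le\Theta=(1+\epsilon)\big(T_k(U)+\eta^2\|U\|_F^2\big).
\]
On this event the output satisfies \eqref{eq:new} and $\E\|P\|_F^2\le k(r-k+1)$, where the expectations refer to the random choice in Step 5.
\end{thm}

\begin{alg}[Tensor ID via local expansions]\label{alg:main}\

\noindent Input: a CTD $\cU$ and the parameters $k,\epsilon,\delta,\eta$.

\noindent Output: a skeleton $\cL$, a coefficient matrix $P$ and the tensor ID $\cU_k$.
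\begin{enumerate}
\item Compute short signatures of the terms (Section~\ref{sub:dist}).
\item Use them to split the terms into groups and a remainder (Section~\ref{sub:group}).
\item In each group, reduce the number of directions (Section~\ref{sub:reduce}) and apply Lemma~\ref{lem:few}. Assemble the results into a block diagonal matrix $Y$.
\item Compute $k$ leading right singular vectors of $Y$. Extend them by zero on the remainder to obtain $V$.
\item Form $\cL$, $P$ and $\cU_k$ by \eqref{eq:vs} and \eqref{eq:tid}.
\end{enumerate}
If the groups contain at most $k$ terms in total, replace Steps 3 and 4 by taking for $V$ any $k$ coordinate vectors that include those of the grouped terms.
\end{alg}

In this section and the next we use the parameters
\begin{equation}\label{eq:par}
p=\Big\lceil4\log\frac{10r}{\epsilon\delta\eta}\Big\rceil,\qquad
\kappa=\frac{\epsilon\sqrt\delta}{12k},\qquad \zeta=e^{-p}\|U\|_F^2 .
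\end{equation}
Since $pe^{-p}\le e^{-p/2}$ and $k<r$, they satisfy
\begin{equation}\label{eq:small}
13\,p\,r^2e^{-p}\le\delta/2,\qquad 4r\zeta/\kappa\le\eta^2\|U\|_F^2 .
\end{equation}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:l1}
e^{-p}\Big(\sum_l\sigma_l|x_l|\Big)^2\le\zeta\|x\|^2\qquad\text{for every }x\in\R^r .
\end{equation}

\subsection{Distances between terms}\label{sub:dist}

We measure the separation of two terms by
\[
D_{lm}=\sum_{j=1}^d\big(1-\langle u_j^{(l)},u_j^{(m)}\rangle^2\big).
\]
From $1-y\le e^{-y}$ we get $|\langle\cU^{(l)},\cU^{(m)}\rangle|\le e^{-D_{lm}/2}$. Only crude estimates of $D_{lm}$ will be needed, and one pass over the input provides them.

For each direction $j$, draw independently a standard Gaussian vector $g_j\in\R^{M_j}$, a uniform sign $s_j$, and a uniform label $f(j)\in\{1,\dots,11p\}$. Define the signature $\Psi^{(l)}\in\R^{11p}$ and a pseudometric $\rho$ by
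\[
\Psi^{(l)}_i=\sum_{j:\,f(j)=i}s_j\cos\langle g_j,u_j^{(l)}\rangle,\qquad
\rho(l,m)=\frac{\|\Psi^{(l)}-\Psi^{(m)}\|_\infty}{3p}.
\]
All the signatures together cost $\mathcal{O}(\nnz+rp)$ operations.

\begin{lem}\label{lem:dist}
With probability at least $1-11pr^2e^{-p}$, all pairs $l,m$ satisfy:
\begin{enumerate}
\item if $\rho(l,m)>1$, then $|\langle\cU^{(l)},\cU^{(m)}\rangle|\le e^{-p}$;
\item $D_{lm}\le3600\,p^3\max\{1,\rho(l,m)^2\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a pair, and write $D=D_{lm}$ and $t_j=\langle u_j^{(l)},u_j^{(m)}\rangle$. The variables
\[
\xi_j=s_j\big(\cos\langle g_j,u_j^{(l)}\rangle-\cos\langle g_j,u_j^{(m)}\rangle\big)
\]
are independent, centered and bounded by $2$. For standard Gaussian variables $X,X'$ with correlation $t$, we have $\E\cos X\cos X'=e^{-1}\cosh t$. Thus $\E\xi_j^2=2e^{-1}(\cosh1-\cosh t_j)$. The power series of $\cosh$ shows that $(\cosh1-\cosh t)/(1-t^2)$ lies between $1/2$ and $(\sinh1)/2$. Therefore
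\[
\tfrac13(1-t_j^2)\le\E\xi_j^2\le\tfrac12(1-t_j^2).
\]
Put $b=11p$ and $Z_i=\sum_{f(j)=i}\xi_j$. Given $f$, the variables $Z_1,\dots,Z_b$ are independent. Let $v_i$ be their conditional variances.

Property (1) can fail only if $D\le2p$. In that case $v_i\le p$, and Bernstein's inequality gives
\[
\Pr\{|Z_i|>3p\}\le2\exp\Big(-\frac{9p^2}{2p+4p}\Big)\le2e^{-p}.
\]
So $\rho(l,m)\le1$, except with probability $2be^{-p}$.

Property (2) can fail only if $D\ge8bp$. Assume this. The sum $\sum_{f(j)=i}(1-t_j^2)$ has mean $D/b$ and independent contributions in $[0,1]$. By Chernoff's bound, it falls below $D/(2b)$ with probability at most $e^{-D/(8b)}\le e^{-p}$. Hence, except with probability $be^{-p}$, we have $v_i\ge D/(6b)\ge1$ for all $i$.

Condition on such an $f$. Then $\E Z_i^4\le3v_i^2+4v_i\le7v_i^2$, and the Paley--Zygmund inequality gives
\[
\Pr\{Z_i^2\ge v_i/6\}\ge\frac{(5/6)^2}{7}>\frac1{11}.
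\]
Except with probability $(10/11)^{b}\le e^{-p}$, some $Z_i^2$ is therefore at least $D/(36b)$. This means that $D\le3564\,p^3\rho(l,m)^2$.

Each pair falls into at most one of the two cases, so it fails with probability at most $22pe^{-p}$. There are fewer than $r^2/2$ pairs.
\end{proof}

\subsection{Grouping the terms}\label{sub:group}

Give a set of indices $I$ the weight $w(I)=\sum_{l\in I}\sigma_l^2=\|U_I\|_F^2$. Put
\[
\theta=\frac{\epsilon}{4k},\qquad L=2p\lceil p/\theta\rceil,\qquad R=3600\,p^3(3L)^2 .
\]
Start with $I=\{1,\dots,r\}$. In one round, draw $\lceil p/\theta\rceil$ indices from $I$ independently, with probabilities proportional to $\sigma_l^2$. Remove from $I$ every index within $\rho$-distance $1$ of a drawn index, and assign it to one such drawn index. Stop when $I$ is empty, when a round leaves more than half of the weight, or after $2p$ rounds. The final set $I$ is the \emph{remainder}.

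Now join two drawn indices whenever their $\rho$-distance is at most $3$. A \emph{group} consists of all indices assigned to one connected component of this graph. The whole procedure costs $r\poly(L)$ operations.

\begin{lem}\label{lem:group}
Assume the conclusions of Lemma~\ref{lem:dist}. There are at most $L$ groups, and:
\begin{enumerate}
\item $D_{lm}\le R$ whenever $l$ and $m$ lie in the same group;
\item $|\langle\cU^{(l)},\cU^{(m)}\rangle|\le e^{-p}$ whenever they lie in different groups;
\item with probability at least $1-2pre^{-p}$, the remainder satisfies
\[
\|U_I\|_F^2\le(1+\epsilon)\big(T_k(U_I)+k\zeta\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
At most $L$ indices are drawn. By the triangle inequality, $\rho\le3L$ within a group and $\rho>1$ between groups. This proves (1) and (2).

At the start of a round, call $l\in I$ heavy if the set $\{m\in I:\rho(l,m)\le1\}$ has weight at least $\theta w(I)$. A heavy index survives the round with probability at most $(1-\theta)^{p/\theta}\le e^{-p}$. Thus, with the stated probability, every round removes all of its heavy indices. Assume that it does.

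If $I$ ends up empty, or if all $2p$ rounds halve the weight, then $w(I)\le4^{-p}\|U\|_F^2\le\zeta$ and (3) holds. Otherwise the last round left more than half of the weight. Then, for each $l$ in the remainder $I$, the indices of $I$ within distance $1$ of $l$ have weight at most $2\theta w(I)$.

The matrix $U_I^*U_I$ is similar to the matrix with entries $\sigma_m^2\langle\cU^{(l)},\cU^{(m)}\rangle$. Bounding its eigenvalues by the largest absolute row sum, we get
\[
\|U_I\|_2^2\le\max_{l\in I}\sum_{m\in I}\sigma_m^2\,|\langle\cU^{(l)},\cU^{(m)}\rangle|\le2\theta w(I)+\zeta .
\]
Hence $T_k(U_I)\ge w(I)-k\|U_I\|_2^2\ge(1-\epsilon/2)w(I)-k\zeta$, which gives (3).
\end{proof}

Property (3) says that no rank-$k$ approximation captures much of the remainder. We may therefore leave it out.

\subsection{Reducing the number of directions}\label{sub:reduce}

Fix a group. As its \emph{center} $\bigotimes_jc_j$, take the term of the group whose vectors have the fewest nonzero entries in total. For $A\subseteq\{1,\dots,d\}$, let $Q_A$ be the tensor product of the projectors $I-c_jc_j^*$ for $j\in A$ and $c_jc_j^*$ for $j\notin A$. The projectors $Q_A$ are mutually orthogonal and sum to the identity. Put
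\[
q=2(R+p),\qquad B=\lceil2q^2/\kappa^2\rceil .
\]
Draw a uniformly random map $h:\{1,\dots,d\}\to\{1,\dots,B\}$, and let
\[
Q_h=\sum_{A:\ h\text{ is injective on }A}Q_A .
\]

This projector turns a rank-one tensor with $d$ directions into one with $B$ directions. To see this, let $J_b=h^{-1}(b)$. The map $h$ is injective on $A$ exactly when $|A\cap J_b|\le1$ for each $b$, so $Q_h$ is a tensor product over the sets $J_b$. Write $u_j=\beta_jc_j+a_j$ with $a_j\perp c_j$. A linear isometry, defined on the range of $Q_h$ and depending only on $h$ and the center, takes $Q_h\bigotimes_ju_j$ to $\bigotimes_{b=1}^Bz_b$, where
\begin{equation}\label{eq:zb}
z_b=\Big(\prod_{i\in J_b}\beta_i\Big)\oplus\bigoplus_{j\in J_b}\Big(\prod_{i\in J_b\setminus\{j\}}\beta_i\Big)a_j
\ \in\ \R\oplus\bigoplus_{j\in J_b}\R^{M_j}.
\end{equation}

The next lemma shows that little is lost, even for combinations of terms that nearly cancel.

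\begin{lem}\label{lem:reduce}
Suppose that $D_{lm}\le R$ within the group. For every $x$ supported on the group,
\[
\big\|\,\|Ux\|^2-\|Q_hUx\|^2\big\|_{L^2}\le\frac\kappa2\|Ux\|^2+\zeta\|x\|^2 .
\]
\end{lem}

\begin{proof}
For each term of the group,
\[
\sum_A2^{|A|}\|Q_A\cU^{(l)}\|^2=\prod_j\big(\beta_j^2+2\|a_j\|^2\big)=\prod_j\big(1+\|a_j\|^2\big)\le e^R .
\]
Let $Q_>=\sum_{|A|>q}Q_A$. Then $\|Q_>\cU^{(l)}\|^2\le2^{-q}e^R\le e^{-p}$. The triangle inequality and \eqref{eq:l1} give $\|Q_>Ux\|^2\le\zeta\|x\|^2$.

Let $\chi_A$ be the indicator of the event that $h$ is not injective on $A$. Then
\[
0\le\|Ux\|^2-\|Q_hUx\|^2\le\sum_{|A|\le q}\chi_A\|Q_AUx\|^2+\zeta\|x\|^2 .
\]
For $|A|\le q$ we have $\E\chi_A\le q^2/(2B)\le\kappa^2/4$, so $\|\chi_A\|_{L^2}\le\kappa/2$. The triangle inequality in $L^2$ finishes the proof.
\end{proof}

We can now specify Step 3. Draw one map $h$ and one map $S$ from Lemma~\ref{lem:few}, and use them for all groups. Give each group its own block of $N$ rows. The column of $Y$ for a term $l$ equals $\sigma_lS\bigotimes_bz_b$ in the block of its group, and is zero elsewhere.

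\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Error estimate}

By \eqref{eq:small}, all conclusions of Lemmas~\ref{lem:dist} and~\ref{lem:group} hold with probability at least $1-\delta/2$. Fix such an outcome of Steps 1 and 2. Let $I$ be the remainder and $K$ its complement.

Let $x\in\R^K$, and let $x_\gamma$ be its part supported on the group $\gamma$. Lemma~\ref{lem:group}(2) and \eqref{eq:l1} give
\begin{equation}\label{eq:cross}
\Big|\|U_Kx\|^2-\sum_\gamma\|U_Kx_\gamma\|^2\Big|\le\zeta\|x\|^2 .
\end{equation}
Apply Lemma~\ref{lem:few} conditionally on $h$, and then Lemma~\ref{lem:reduce}. Since $Q_h$ is a contraction,
\[
\big\|\,\|Yx_\gamma\|^2-\|U_Kx_\gamma\|^2\big\|_{L^2}\le\kappa\|U_Kx_\gamma\|^2+\zeta\|x_\gamma\|^2 .
\]
Now $\|Yx\|^2=\sum_\gamma\|Yx_\gamma\|^2$. Summing over $\gamma$ and using \eqref{eq:cross} twice, we get
\[
\big\|\,\|Yx\|^2-\|U_Kx\|^2\big\|_{L^2}\le\kappa\|U_Kx\|^2+3\zeta\|x\|^2 .
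\]
Thus $Y$ is a $(\kappa,3\zeta/\kappa)$-sketch of $U_K$.

Suppose that $|K|>k$. The rows of $V$ indexed by $I$ vanish, so the remainder contributes exactly $\|U_I\|_F^2$ to $\|U-UVV^*\|_F^2$. By Lemma~\ref{lem:pcp} and Lemma~\ref{lem:group}(3), with conditional probability at least $1-\delta/2$,
\[
\|U-UVV^*\|_F^2\le(1+\epsilon)\big(T_k(U_K)+T_k(U_I)+3r\zeta/\kappa+k\zeta\big).
\]
If $|K|\le k$, the left side is at most $\|U_I\|_F^2$, and the same bound holds.

Restricting a best rank-$k$ approximation of $U$ to the two sets of columns shows that $T_k(U_K)+T_k(U_I)\le T_k(U)$. By \eqref{eq:small}, the two terms containing $\zeta$ add up to at most $\eta^2\|U\|_F^2$. This proves the bound on $V$. Lemma~\ref{lem:vs} gives the assertions about the output.

\subsubsection{Cost estimate}

The numbers $L$, $B$ and $N$ are polynomial in $k$, $1/\epsilon$, $1/\delta$ and $p$. Steps 1 and 2 were counted above. Drawing $h$ and $S$ costs $\mathcal{O}(\nnz+BN^2)$.

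For one term, the numbers $\beta_j$ and the vectors $a_j$ are found in time proportional to the number of nonzero entries of the term and of its center. By the choice of center, this number is at most twice that of the term alone. All products in \eqref{eq:zb} follow from prefix and suffix products in $\mathcal{O}(d+B)$ operations. Hence Step 3 costs $\mathcal{O}(\nnz+rBN^2+rLN)$.

Step 4 costs $\mathcal{O}(rL^2N^2)$ and Step 5 costs $\mathcal{O}(rk^2)$. This completes the proof. \qed

\subsection{Comparison of costs}

Table~\ref{tab:cost} lists the part of each cost that depends on $d$. For example, take $M=2$ and $k=d^{\alpha}$ with a small fixed $\alpha>0$, and let $r$ and $1/\eta$ be polynomial in $d$. Every earlier bound in the table is then at least $rd^{1+\alpha}$. Theorems~\ref{thm:main} and~\ref{thm:obl} give a total cost of $\mathcal{O}(rd)$.

\begin{table}[ht]
\begin{tabular}{|l|l|l|}
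\hline
\textbf{Method} & \textbf{Cost depending on $d$} & \textbf{Oblivious}\\ \hline
Gram matrix \cite{BBB} & $dMr^2$ & no\\
Sampled Gram matrix \cite{MM,CETW} & $dMrk$ & no\\
Rank-one tensors \cite{BBB} (unproved) & $dMrk$ & yes\\
TensorSketch \cite{MB} & $\nnz+3^dd^2rk^2$ & yes\\
Tensor trains \cite{CDF,CEMT2} & $d^3Mrk$ & yes\\
Recursive projection \cite{Ahle} & $\nnz+d^2rk^2$ & yes\\ \hline
Theorem~\ref{thm:main} & $\nnz$ & no\\
Theorem~\ref{thm:obl} & $dM^2r$ & yes\\
Theorem~\ref{thm:det} & $d(M+k^2)rk$ & no\\ \hline
\end{tabular}
\medskip
\caption{Operation counts for fixed $\epsilon$ and $\delta$. Logarithmic factors are omitted for the earlier methods.}\label{tab:cost}
\end{table}

\section{Oblivious projection via Clifford products}\label{sec:obl}

Algorithm~\ref{alg:main} adapts to the data. The projection proposed in \cite{BBB} does not, so its terms can be processed separately and in a single pass. We now show that this feature is also compatible with a cost linear in $d$. After padding with zeros, assume that $M_j=M$ for all $j$.

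\begin{thm}\label{thm:obl}
Let $p$, $\kappa$ and $\zeta$ be as in \eqref{eq:par}, and let $\ell=\lceil8/\kappa^2\rceil$. There is a random linear map $\Omega:(\R^M)^{\otimes d}\to\R^\ell$, whose distribution depends only on $d$, $M$, $p$ and $\kappa$, with the following properties.
\begin{enumerate}
\item For every real CTD \eqref{eq:ctd}, the matrix $\Omega U$ is a $(\kappa,\zeta)$-sketch of $U$.
\item Drawing $\Omega$, or applying it to a real rank-one tensor, takes $\mathcal{O}(dM^2)+\poly(M,p,1/\kappa)$ operations.
\end{enumerate}
If $V$ consists of $k$ leading right singular vectors of $\Omega U$, then all the error bounds of Theorem~\ref{thm:main} hold.
\end{thm}

A Gaussian projection changes the norm of a rank-one tensor by a random factor in each direction, and these factors accumulate. We instead merge directions by a product that preserves the norm of every real rank-one tensor exactly. The main task is to control combinations of terms that nearly cancel.

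\subsection{Clifford algebras}

The real algebra $\Cl_n$ is generated by $e_1,\dots,e_n$, subject to $e_a^2=1$ and $e_ae_{a'}=-e_{a'}e_a$ for $a\ne a'$. We declare its $2^n$ ordered monomials to be orthonormal. Let $\Sc(y)$ be the coefficient of $1$ in $y$, and let $y\mapsto y^\dagger$ be the linear map that reverses products of generators. Then
\[
\langle y,z\rangle=\Sc(y^\dagger z),\qquad \Sc(yz)=\Sc(zy),
\]
and the adjoint of left multiplication by $y$ is left multiplication by $y^\dagger$.

We identify $u\in\R^n$ with $\sum_au_ae_a$, so that $u^2=\|u\|^2$. Multiplication by a unit vector, on either side, is therefore an isometry. All these notions extend factor by factor to ordinary tensor products of the algebras.

\subsection{Merging the directions}

In this section, put
\[
B=\big\lceil176\,p^4(1+\log d)/\kappa^2\big\rceil .
\]
We keep $B$ registers $y_1,\dots,y_B\in\Cl_M$, initially equal to $1$, and visit the directions in a uniformly random order. At direction $j$, draw a uniform $b\in\{1,\dots,B\}$ and uniform signs $s_1,\dots,s_M$, independently of everything else. Then update
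\[
y_b\leftarrow\Big(\sum_{a=1}^Ms_a(u_j)_a\,e_a\Big)y_b .
\]
The final tensor $y_1\otimes\dots\otimes y_B$ is linear in each $u_j$. The procedure thus defines a random linear map $\Phi:(\R^M)^{\otimes d}\to\Cl_M^{\otimes B}$.

\begin{lem}\label{lem:merge}
Let $x\in\R^r$ and $\nu=\zeta\|x\|^2$. Then $\E\|\Phi Ux\|^2=\|Ux\|^2$ and
\[
\E\big(\|\Phi Ux\|^2+\nu\big)^2\le e^{\kappa^2/4}\big(\|Ux\|^2+\nu\big)^2 .
\]
\end{lem}

For the proof we need Bonami's inequality \cite[Theorem 9.21]{OD}: a multilinear polynomial $F$ of degree at most $4$ in independent uniform signs satisfies
\begin{equation}\label{eq:bonami}
\E F^{2p}\le(2p-1)^{4p}(\E F^2)^p .
\end{equation}
We use it in the manner of the level inequalities for Boolean functions \cite[Section 9.5]{OD}.

\begin{proof}
Consider the moment when $m$ directions remain, and condition on the past. Let $X$ be the current image of $Ux$, viewed in
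\[
\Cl_M^{\otimes B}\otimes(\R^M)^{\otimes m}\subset\Cl_M^{\otimes(B+m)}.
\]
It has the form $X=\sum_l\sigma_lx_lg_l$, where every tensor factor of $g_l$ is a product of unit vectors. Thus $\|yg_l\|=\|y\|$ for every element $y$ of the algebra. With $A=\sum_l\sigma_l|x_l|$, it follows that
\begin{equation}\label{eq:bounded}
\|yX\|\le A\|y\|.
\end{equation}
By \eqref{eq:l1}, $A^2\le e^p\nu$.

\emph{The effect of one step.} Suppose that the next step uses direction $j$ and register $b$. A superscript will indicate the tensor factor in which an element lies. Write $X=\sum_aX_a\otimes e_a^{(j)}$. The new state is $X'=\sum_as_ae_a^{(b)}X_a$, and so
\[
\|X'\|^2-\|X\|^2=2\sum_{a<a'}s_as_{a'}\big\langle X_a,(e_ae_{a'})^{(b)}X_{a'}\big\rangle .
\]
For $\iota=(b,j,a,a')$ with $a<a'$, define
\[
K_\iota=(e_ae_{a'})^{(b)}(e_ae_{a'})^{(j)},\qquad c_\iota=\langle X,K_\iota X\rangle .
\]
Left multiplication by $e_ae_{a'}$ is antisymmetric. It sends $e_{a'}$ to $e_a$, sends $e_a$ to $-e_{a'}$, and sends every other generator to a monomial of degree three. Therefore $K_\iota^\dagger=K_\iota$ and
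\[
c_\iota=2\big\langle X_a,(e_ae_{a'})^{(b)}X_{a'}\big\rangle .
\]
The products $s_as_{a'}$ are centered and orthonormal, and the pair $(b,j)$ is uniform among $mB$ choices. Writing $c$ for the vector of all the $c_\iota$, we obtain
\begin{equation}\label{eq:step}
\E\|X'\|^2=\|X\|^2,\qquad \operatorname{Var}\|X'\|^2=\frac{\|c\|^2}{mB}.
\end{equation}

\emph{A bound on $\|c\|$.} Let $H=\sum_\iota c_\iota K_\iota$. Replace the generators of all the tensor factors by independent signs, and replace each $c_\iota$ by $|c_\iota|$. This turns $H$ into a multilinear polynomial $F$ of degree $4$ with $\E F^2=\|c\|^2$.

A product of generators has scalar part $\pm1$ if every generator occurs an even number of times, and scalar part $0$ otherwise. Comparing the two expansions term by term and using \eqref{eq:bonami}, we get
\[
\|H^p\|^2=\Sc(H^{2p})\le\E F^{2p}\le(2p)^{4p}\|c\|^{2p}.
\]
Left multiplication by $H$ is a symmetric operator. H\"older's inequality in its eigenbasis, followed by \eqref{eq:bounded}, gives
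\[
\|c\|^2=\langle X,HX\rangle\le\|X\|^{2-1/p}\|H^pX\|^{1/p}\le4p^2A^{1/p}\|X\|^{2-1/p}\|c\| .
\]
Since $A^2\le e^p\nu$, we conclude that
\begin{equation}\label{eq:level}
\|c\|^2\le16e\,p^4\,\nu^{1/p}\big(\|X\|^2\big)^{2-1/p}\le44\,p^4\big(\|X\|^2+\nu\big)^2 .
\end{equation}

\emph{All steps together.} By \eqref{eq:step} and \eqref{eq:level}, the quantity $\|X\|^2+\nu$ is a martingale. Its second moment grows by a factor of at most $1+44p^4/(mB)$ at the step with $m$ directions left. Finally,
\[
\sum_{m=1}^d\frac{44p^4}{mB}\le\frac{44p^4(1+\log d)}{B}\le\frac{\kappa^2}4 .\qedhere
\]
\end{proof}

\subsection{Extracting coordinates}

Put $n=BM$, and give each register its own block of $M$ consecutive generators of $\Cl_n$. Multiplying the registers in order maps the monomial basis of $\Cl_M^{\otimes B}$ onto that of $\Cl_n$. We identify the two spaces through this linear isometry.

They are too large to handle in coordinates, so we use random functionals. These are built from successive reflections, as in the decomposition of random characteristic polynomials in \cite{BHNY}. For $i=1,\dots,n$, draw $v_i$ independently and uniformly from $\{\pm e_1,\dots,\pm e_i\}$. Put $w_i=(e_i-v_i)/\|e_i-v_i\|$, or $w_i=1$ if $v_i=e_i$. Define
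\[
\phi_n(y)=2^{n/2}\Sc(w_1w_2\cdots w_n\,y),\qquad y\in\Cl_n .
\]

\begin{lem}\label{lem:read}
For every $y\in\Cl_n$, we have $\E\phi_n(y)^2=\|y\|^2$ and $\E\phi_n(y)^4\le(n+1)\|y\|^4$.
\end{lem}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $\pi$ be the orthogonal projector onto $\Cl_{n-1}$. It commutes with left multiplication by elements of $\Cl_{n-1}$. Hence $\phi_n(y)=\phi_{n-1}(y')$, where $y'=\sqrt2\,\pi(w_ny)$.

Let $z\mapsto\hat z$ be the automorphism that changes the sign of every generator. The automorphism $z\mapsto e_n\hat ze_n$ changes the sign of $e_n$ only, so $2\pi(z)=z+e_n\hat ze_n$.

For a unit vector $w$ we have $w^\dagger e_n\hat w=e_n-2\langle w,e_n\rangle w$. Thus $w_n^\dagger e_n\hat w_n=v_n$, and this also holds when $w_n=1$. It follows that
\[
\|y'\|^2=\|y\|^2+\langle y,v_n\hat ye_n\rangle .
\]
The linear functional $v\mapsto\langle y,v\hat ye_n\rangle$ on $\R^n$ has norm at most $\|y\|^2$. Its value at $v_n$ therefore has mean zero and second moment at most $\|y\|^4/n$. So $\E\|y'\|^2=\|y\|^2$ and $\E\|y'\|^4\le(1+1/n)\|y\|^4$. Apply the induction hypothesis conditionally on $v_n$.
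\end{proof}

\subsection{Computing with products of vectors}

\begin{lem}\label{lem:comp}
A product of $t$ unit vectors in $\Cl_n$ can be rewritten, in $\mathcal{O}(tn^2)$ operations, as a sign times a product of at most $n$ unit vectors. Its scalar part can then be found in $\mathcal{O}(n^3)$ operations.
\end{lem}

\begin{proof}
Let $E_i=\operatorname{span}(e_i,\dots,e_n)$. We maintain the normal form $\pm z_1\cdots z_s$, where $s\le n$ and each $z_i$ is a unit vector in $E_i$. To multiply on the left by a unit vector $v$, we move it to the right one place at a time.

Suppose that $v\in E_i$ stands next to $z_i$, with $i<n$. Choose a plane in $E_i$ containing both, and a unit vector $v'$ in this plane orthogonal to $e_i$. The odd part of the algebra generated by a plane is the plane itself. Hence
\[
z_i'=vz_iv'=\langle v,z_i\rangle v'-\langle v,v'\rangle z_i+\langle z_i,v'\rangle v
\]
is a unit vector in $E_i$. We have $vz_i=z_i'v'$ with $v'\in E_{i+1}$, and this exchange costs $\mathcal{O}(n)$ operations.

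If $s<n$, the moving vector finally becomes $z_{s+1}$. If $s=n$, it meets $z_n$ in the line $E_n$, and their product is $\pm1$. One multiplication therefore costs $\mathcal{O}(n^2)$.

To find the scalar part when $s\ge1$, note that $\Sc(e_1z_2\cdots z_s)=0$. We may thus replace $z_1$ by its projection onto $E_2$. If this projection vanishes, the answer is $0$. Otherwise factor out its length, and multiply the resulting unit vector into $z_2\cdots z_s$, which is a normal form in the algebra generated by $E_2$. After at most $n$ such reductions, a number remains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obl}]
Let $N=\lceil4n/\kappa^2\rceil$. The map $\Omega$ has three independent stages. First apply $\Phi$. Next evaluate $N$ independent copies of $\phi_n/\sqrt N$. Finally apply a CountSketch with $\ell$ rows.

By Lemma~\ref{lem:read} and \eqref{eq:cs}, the last two stages preserve the squared norm in conditional expectation. Their relative variances are at most $n/N\le\kappa^2/4$ and $2/\ell\le\kappa^2/4$. Together with Lemma~\ref{lem:merge}, this shows that $\|\Omega Ux\|^2$ has mean $\|Ux\|^2$ and variance at most
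\[
\big(e^{3\kappa^2/4}-1\big)\big(\|Ux\|^2+\nu\big)^2\le\kappa^2\big(\|Ux\|^2+\zeta\|x\|^2\big)^2 .
\]
Here we used $\kappa\le1/12$. This proves (1). The error bounds follow from Lemmas~\ref{lem:pcp} and~\ref{lem:vs}, since $r\zeta\le\eta^2\|U\|_F^2$.

By Lemma~\ref{lem:comp}, the registers of one term cost $\mathcal{O}(dM^2+B)$ operations. Their product consists of at most $n$ unit vectors, so each functional costs $\mathcal{O}(n^3)$. The total is $\mathcal{O}(dM^2+n^4/\kappa^2)$, which also covers the random choices.

The second summand is at most $Q\,(1+\log d)^4$ with $Q=\poly(M,p,1/\kappa)$. This is at most $Q^2+(1+\log d)^8=\mathcal{O}(Q^2+d)$, which proves (2).
\end{proof}

\section{A deterministic reduction for moderate dimensions}\label{sec:det}

The polynomials in the preceding theorems have high degree. The cost comparison in \cite{BBB} concerns a different regime, namely $r\sim k^2$ and $M\ge r$, where a simpler method applies. It is a sweep through the directions, as in tensor train rounding \cite{Ose}. We replace truncation by the shrinkage used in Frequent Directions \cite{GLPW}, which keeps the error from growing with $d$.

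\begin{thm}\label{thm:det}
Let $\ell=k+\lceil k/\epsilon\rceil$. An $r\times k$ matrix $V$ with orthonormal columns and
\[
\|U-UVV^*\|_F^2\le(1+\epsilon)T_k(U)
\]
can be computed deterministically in $\mathcal{O}(dr\ell(M+\ell^2))$ operations. The ID drawn by \eqref{eq:vs} then satisfies \eqref{eq:new} with $\eta=0$.
\end{thm}

\begin{proof}
Let $\mathcal{K}$ be the set of positive semidefinite $r\times r$ matrices $\Delta$ with $\ell\|\Delta\|_2\le\tr\Delta$. It is closed under addition. It is also closed under the entrywise product with a Gram matrix $C$ of unit vectors. Indeed, this product preserves the trace, and the Schur product theorem gives $0\preceq\Delta\circ C\preceq\|\Delta\|_2I$.

Consider a matrix with $2\ell$ rows and singular values $s_i$. Replace $s_i$ by $(s_i^2-s_\ell^2)^{1/2}$ for $i\le\ell$ and by $0$ otherwise, and discard the left singular vectors. Fewer than $\ell$ nonzero rows remain, and the Gram matrix decreases by an element of $\mathcal{K}$. Repeating this on blocks of rows, we can \emph{shrink} any $m\times r$ matrix to at most $2\ell$ rows in $\mathcal{O}(mr\ell)$ operations.

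To shrink one direction of a CTD, absorb the $s$-values into the matrix of its vectors. Shrink this matrix, and take the new column norms as the new $s$-values. A zero column is assigned any unit vector. The Gram matrix of the CTD decreases by $\Delta\circ C\in\mathcal{K}$, where $C$ is the entrywise product of the Gram matrices of the other directions.

First shrink every direction. Then repeatedly regard two directions as a single one, of size at most $4\ell^2$, and shrink it. Within the stated cost, this leaves one matrix $Y$ with $\Delta=G-Y^*Y\in\mathcal{K}$.

Let $\Pi=VV^*$ and $\Pi_*$ project onto $k$ leading right singular vectors of $Y$ and $U$, respectively. Since $\Delta\preceq G$,
\[
(\ell-k)\|\Delta\|_2\le\tr\Delta-k\|\Delta\|_2\le\tr\Delta(I-\Pi_*)\le T_k(U).
\]
By the optimality of $\Pi$ for $Y$,
\[
\|U-U\Pi\|_F^2-T_k(U)=\tr G(\Pi_*-\Pi)\le\tr\Delta(\Pi_*-\Pi)\le k\|\Delta\|_2\le\epsilon T_k(U).\qedhere
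\]
\end{proof}

\section{Examples and limitations}\label{sec:ex}

\subsection{Sharpness of the error bounds}

Any nonzero vectors can serve as the terms of a CTD: place them in one direction, and use a common unit vector in each of the others. The examples of \cite{DRVW} therefore show that the factor $k+1$ in \eqref{eq:new} cannot be reduced in general.

For the tensor error, put $n=r-k+1$ and take orthonormal vectors $f_1,\dots,f_{k-1}$ and $e_0,\dots,e_n$. Let the terms be
\[
\lambda f_1,\ \dots,\ \lambda f_{k-1},\qquad e_0+\sqrt t\,e_1,\ \dots,\ e_0+\sqrt t\,e_n .
\]
For large $\lambda$ we have $T_k(U)=(n-1)t$, and a best skeleton contains the first $k-1$ terms. Its squared error is
\[
\min_\alpha\big[(n-\alpha)^2+t(1-\alpha)^2\big]+t(n-1)=\Big(1+\frac{n-1}{1+t}\Big)T_k(U).
\]
Letting $t\to0$ shows that no tensor ID can replace the factor $r$ in \eqref{eq:new} by a number smaller than $r-k+1$.

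\subsection{Limitations}

Unlike \eqref{eq:old}, our bounds for the ID are probabilistic, and Theorems~\ref{thm:main} and~\ref{thm:obl} require a positive floor $\eta$. These two theorems describe asymptotic complexity. They improve on \cite{Ahle} only when $d$ exceeds a large polynomial in the other parameters, and we report no numerical experiments.

None of our algorithms forms $G$, whose use halves the number of accurate digits in \cite{BBB}. However, we have not carried out a rounding error analysis.

Theorem~\ref{thm:obl} uses the fact that the terms are real. We do not know whether it holds for complex terms, or whether an oblivious projection can achieve the cost in Theorem~\ref{thm:main} for all $M$.

\end{document}
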